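\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{require}{Requirement}

\newcommand{\X}{\mathfrak{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\lb}{^{\mathcal{L}}}
\newcommand{\ub}{^{\mathcal{U}}}
\newcommand{\WF}{\mathit{WF}}
\newcommand{\St}{\mathit{St}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\bad}{\mathit{bad}}
\newcommand{\junk}{\mathit{junk}}

\title{Approximation Fixpoint Theory between Intervals and Flowers:\\ The Cost of Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
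Approximation Fixpoint Theory (AFT) was recently extended from intervals to more refined approximations, such as \emph{flowers}, with the expectation that a more precise approximation space is also a more expensive one. We ask whether this is so. We consider propositional normal logic programs with $n$ atoms, their ultimate approximators, and the problem of deciding whether the well-founded fixpoint is exact. The flower spaces that are closed under renaming and forgetting of atoms form a single chain $\F_1\subset\dots\subset\F_n$, from the intervals to all flowers. For fixed $k$ and programs with at most one negative literal per rule, the problem for $\F_k$ takes polynomial time, with an exponent that necessarily grows linearly in $k$. For $\F_n$ it is PSPACE-complete. However, for every $0<\varepsilon<1$, it is EXPTIME-hard for \emph{every} choice of flower spaces between levels $n^\varepsilon$ and $n-n^\varepsilon$ of the chain. This holds even if the choice depends on the program, and even on programs for which $\F_n$ is known to give an exact answer. Hence, unless PSPACE equals EXPTIME, cost is not monotone in precision.
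\end{abstract}

\section{Introduction}

Approximation Fixpoint Theory (AFT), due to Denecker, Marek, and Truszczy\'nski (2000), obtains the semantics of a non-monotonic theory from an operator on a lattice. It does so by reasoning about approximations of lattice elements, which classically are intervals. Vanbesien, Bogaerts, and Denecker (2025) showed that other \emph{approximation spaces} can take the place of the intervals. Their leading example is the space of \emph{flowers}, which have one least element but may have many maximal ones. Flowers determine the intended model of some theories on which intervals derive nothing.

\paragraph{The Cost of Precision}
Once there are several spaces, one has to be chosen. Vanbesien, Bogaerts, and Denecker (2025) present this choice as a trade-off between precision and computational cost, without analyzing the cost. They suggest starting in a coarse space and refining it until the answer is accurate enough. This raises the question we answer here: \emph{is a space between intervals and flowers actually cheaper than flowers?} Two examples show that there are forces in both directions.

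\paragraph{Motivating Example from Logic Programming}
A small amount of extra precision can be enough.

\begin{example}\label{ex:program}
Consider the program
\[
p\leftarrow \ok.\qquad q\leftarrow\neg \ok.\qquad \bad\leftarrow p,q.\qquad \ok\leftarrow\neg \bad.
\]
\end{example}

No application of these rules yields both $p$ and $q$. An interval that allows each of the two atoms also allows them together, and as a result the ultimate well-founded fixpoint for intervals leaves all atoms undefined. Now suppose that upper bounds may be described by negative clauses with two literals. The first upper bound then satisfies $\neg p\lor\neg q$ and $\neg\bad$, and the next revision finds the model $\{\ok,p\}$.

\paragraph{Motivating Example on Rounding}
In a restricted space, each upper bound must be rounded up to one that the space can express. This rounding is itself a form of inference.

\begin{example}\label{ex:round}
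Suppose that the interpretations $\{a,b\}$, $\{a,c\}$ and $\{b,c\}$ have been found possible. There is a flower that contains all three and omits $\{a,b,c\}$. In contrast, every set of negative two-literal clauses that admits all three also admits $\{a,b,c\}$.
\end{example}

With flowers, an interpretation enters the upper bound because of \emph{one} earlier interpretation. Computing the bound is then a reachability problem, which needs little memory. With rounding, an interpretation may enter because of \emph{several} earlier ones, so the computation can behave like a circuit.

Both effects have precedents. Denecker, Marek, and Truszczy\'nski (2004) analyzed the complexity of the ultimate semantics for intervals and identified tractable classes of programs. Rasheed and Garg (2026) trade precision against cost by abstracting and splitting intervals. In planning, tracking small sets of jointly reachable atoms (Haslum and Geffner 2000) is a standard relaxation of PSPACE-complete reachability (Bylander 1994), and our polynomial algorithm follows that idea. The closest lower bounds are those for $k$-consistency and resolution width: these problems are EXPTIME-complete when $k$ is part of the input, and need time $n^{\Omega(k)}$ for fixed $k$ (Kolaitis and Panttaja 2003; Berkholz 2012; 2013). That the imprecision of an analysis can be the source of its hardness was observed for control-flow analysis by Van Horn and Mairson (2008). None of these works treats refined approximation spaces.

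\paragraph{Our Contributions}
We answer the question for propositional normal programs with $n$ atoms under ultimate approximators. In Section~\ref{sec:width}, we show that two natural requirements leave exactly $n$ flower spaces $\F_1\subset\dots\subset\F_n$. In $\F_k$, upper bounds are described by negative clauses with at most $k$ literals. Section~\ref{sec:sim} turns the rounding of Example~\ref{ex:round} into a way of simulating computations. In Section~\ref{sec:cost}, we use it to establish the following costs of deciding whether the well-founded fixpoint is exact.

\begin{center}
\begin{tabular}{ll}
\hline
Space $\F_k$ & Complexity\\
\hline
$k$ fixed, at most one negative literal per rule & polynomial time, exponent $\Theta(k)$\\
$n^\varepsilon\le k\le n-n^\varepsilon$, $k$ computable in polynomial time & EXPTIME-complete\\
$n-k$ fixed (including all flowers) & PSPACE-complete\\
\hline
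\end{tabular}
\end{center}

Our main result, Theorem~\ref{thm:gap}, is stronger than the middle row. It is EXPTIME-hard to tell programs for which level $n^\varepsilon$ is already exact from programs for which level $n-n^\varepsilon$ still derives nothing. Thus no flower space in this range escapes the hardness, whether or not it lies on the chain, and however it is tailored to the program. For this we borrow arithmetization from interactive proofs (Lund et al.\ 1992; Goldwasser, Kalai, and Rothblum 2015). We begin in Section~\ref{sec:prel} with the necessary background.\footnote{Full proofs are in the supplementary material that follows the conclusion.}

\section{Preliminaries}\label{sec:prel}

Let $\Sigma$ be a set of $n\ge1$ atoms. An \emph{interpretation} is a subset of $\Sigma$. A \emph{program} $P$ over $\Sigma$ is a finite set of rules $a\leftarrow \ell_1,\dots,\ell_m$, with $a$ an atom and the $\ell_i$ literals. Its encoding lists $\Sigma$ and has length $|P|\ge n$. We call $P$ a \emph{single-negation} program if each body has at most one negative literal. The \emph{operator} $O$ of $P$ maps an interpretation $x$ to the set of heads of the rules whose bodies are true in $x$. We write $O[S]$ for $\{O(x)\mid x\in S\}$.

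A \emph{down-set} is a non-empty family of interpretations closed under subsets. For a down-set $u$ and $l\in u$, let $(l,u)=\{x\in u\mid l\subseteq x\}$. The families of this form are the \emph{flowers} of the lattice $2^\Sigma$. A smaller flower is more precise, and a flower is \emph{exact} if it is a singleton. The \emph{approximation lower bound} (ALB) of a flower $\X$ is $\X\lb=\bigcap\X$. Its \emph{approximation upper bound} (AUB) $\X\ub$ is the down-set generated by $\X$. Vanbesien, Bogaerts, and Denecker (2025) represent this down-set by its maximal elements. We have $\X=(\X\lb,\X\ub)$ and
\begin{equation}\label{eq:cone}
x\in\X\ub\quad\text{iff}\quad x\cup\X\lb\in\X .
\end{equation}

\begin{definition}[Flower Space]
A \emph{flower space} is a set $\B$ of flowers that contains every interval $[x,y]$ with $x\subseteq y$, contains every non-empty intersection of its members, and contains $\X\ub$ for every $\X\in\B$.
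\end{definition}

Every flower space is an approximation space in the sense of Vanbesien, Bogaerts, and Denecker (2025). Its ALBs are the interpretations, and its AUBs are the down-sets in $\B$. Their axioms are inherited from the space of all flowers, because $\B$ is closed under decomposition, recomposition and non-empty intersections. A larger flower space is more precise in their order on spaces.

The \emph{ultimate approximator} of $O$ on $\B$ maps $\X$ to the least member of $\B$ that includes $O[\X]$. This member has ALB $\bigcap O[\X]$, and its AUB is the least down-set in $\B$ that includes $O[\X]$. Since least fixpoints of monotone maps are least pre-fixpoints, the \emph{stable revision operator} of this approximator is
\[
\St(\X)=\bigl(\low(\X\ub),\ \up_\B(\X\lb)\bigr),
\]
where
\begin{itemize}
\item $\low(u)$ is the least fixpoint of the map $l\mapsto\bigcap O[(l,u)]$ on $u$;
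\item $\up_\B(l)$ is the least down-set $u\in\B$ with $l\in u$ and $O[(l,u)]\subseteq u$.
\end{itemize}

\begin{theorem}[Vanbesien, Bogaerts, and Denecker 2025, Theorem 3, specialized]\label{thm:vbd}
For every flower space $\B$, the sequence $\X_0=2^\Sigma$, $\X_{i+1}=\St(\X_i)$ is well defined and satisfies $\X_{i+1}\subseteq\X_i$. Its limit is the well-founded fixpoint of the ultimate approximator.
\end{theorem}

We denote this limit by $\WF_\B(P)$, and say that $\B$ \emph{solves} $P$ if $\WF_\B(P)$ is exact. Hardness refers to polynomial-time many-one reductions.

\section{Approximations of Bounded Width}\label{sec:width}

There are very many flower spaces. A space intended for all programs, however, should not depend on the names of the atoms.

\begin{require}[Renaming]\label{req:ren}
The image of an approximant under a permutation of $\Sigma$ is an approximant.
\end{require}

It should also allow us to discard what we know about one atom while keeping the rest.

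\begin{require}[Forgetting]\label{req:for}
If $\X$ is an approximant and $a\in\Sigma$, then $\{x\mid x\cup\{a\}\in\X\text{ or }x\setminus\{a\}\in\X\}$ is an approximant.
\end{require}

Example~\ref{ex:program} suggests a family of candidates.

\begin{definition}[Width]
A down-set $u$ has \emph{width at most $k$} if every $x\notin u$ has a subset of at most $k$ atoms that is not in $u$. For $1\le k\le n$, let $\F_k$ be the set of flowers whose AUB has width at most $k$. We abbreviate $\WF_{\F_k}$ and $\up_{\F_k}$ to $\WF_k$ and $\up_k$.
\end{definition}

Thus $\F_1$ is the space of intervals, and $\F_n$ is the space of all flowers. There are no other candidates.

\begin{theorem}\label{thm:chain}
The flower spaces that satisfy Requirements~\ref{req:ren} and~\ref{req:for} are exactly $\F_1\subsetneq\F_2\subsetneq\dots\subsetneq\F_n$.
\end{theorem}

Informally, forgetting isolates a single clause from an approximant, and renaming then supplies all clauses of the same length. The chain is a counterpart of one of the infinite chains in Post's lattice; see B\"ohler et al.\ (2005) for its description by clauses. We next bound the cost of each level.

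\begin{theorem}\label{thm:upper}
Given a program $P$ with $n$ atoms and $1\le k\le n$, one can compute the ALB of $\WF_k(P)$, and decide whether $\F_k$ solves $P$, within each of the following bounds:
\begin{enumerate}
\item time $2^{O(n)}|P|^{O(1)}$;
\item space $O\bigl(n\binom nk\bigr)+|P|^{O(1)}$;
\item time $|P|^{O(k)}$, provided $P$ is a single-negation program.
\end{enumerate}
\end{theorem}

The second bound is largest in the middle of the chain. Only interpretations with exactly $k$ atoms need to be stored for rounding, and everything else can be recomputed by reachability. The next two sections show that this peak belongs to the problem and not just to the algorithm.

\section{Simulation of Computations by Upper Bounds}\label{sec:sim}

We proceed in two steps. The first makes the entire well-founded fixpoint depend on one question about the first AUB.

\begin{definition}[Switch Program]
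Let $G_1,\dots,G_m$ be negation-free programs over a set $\Theta$ of atoms, with operators $g_1,\dots,g_m$, and let $\emptyset\ne\tau\subseteq\Theta$. Their \emph{switch program} has the vocabulary $\Sigma=\Theta\uplus\{e_0,\dots,e_m,\ok,\bad\}$ and the rules
\begin{align*}
\ok&\leftarrow\neg\bad,\\
e_i&\leftarrow\neg\ok &&\text{for }0\le i\le m,\\
a&\leftarrow\tau &&\text{for }a\in\Sigma\setminus\{\ok\},\\
a&\leftarrow\beta,e_0,\dots,e_{i-1},\neg e_i &&\text{for }1\le i\le m\text{ and each rule }a\leftarrow\beta\text{ of }G_i.
\end{align*}
We write $H_k$ for the least down-set over $\Theta$ that has width at most $k$ and is closed under $g_1,\dots,g_m$.
\end{definition}

This is a single-negation program. The atoms $e_i$ select which $g_i$ is applied.

\begin{prop}\label{prop:switch}
Let $P$ be a switch program and $\B$ a flower space.
\begin{enumerate}
\item $\WF_\B(P)$ is either $2^\Sigma$ or $\{\{\ok\}\}$.
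\item If $\B$ solves $P$, then so does every flower space that includes $\B$.
\item $\F_k$ solves $P$ iff $\tau\notin H_k$.
\end{enumerate}
\end{prop}

All our hard instances are switch programs. By the first item, our lower bounds therefore also apply to deciding whether a given atom is true in the well-founded fixpoint.

The second step is a model of computation that $H_k$ can follow. We call a partial map on a product \emph{coordinatewise} if it has the form $f(v_1,\dots,v_d)=(f_1(v_1),\dots,f_d(v_d))$ for partial functions $f_i$.

\begin{definition}[Register System]
Let $R_1,\dots,R_d$ be finite non-empty sets and $1\le h<d$. Put $Z=R_1\times\dots\times R_h$ and $W=R_{h+1}\times\dots\times R_d$. The elements of $Z$ are \emph{challenges}, and those of $Z\times W$ are \emph{configurations}. A \emph{register system} consists of an initial and a target configuration, a list of coordinatewise partial maps on configurations (the \emph{moves}), a challenge $z^0$, and a coordinatewise partial map $\varphi$ on $W$ (the \emph{universal move}). The \emph{derivable} configurations are generated as follows:
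\begin{itemize}
\item the initial configuration is derivable;
\item if $v$ is derivable and a move $f$ is defined on $v$, then $f(v)$ is derivable;
\item if $w\in\dom(\varphi)$ and $(z,w)$ is derivable for all $z\in Z$, then $(z^0,\varphi(w))$ is derivable.
\end{itemize}
A configuration is \emph{linearly derivable} if the first two clauses suffice. Let $Z_w=\{z\mid(z,w)\text{ is derivable}\}$. For $\Delta\ge1$, the system is \emph{$\Delta$-robust} if every $w\in\dom(\varphi)$ has $Z_w=Z$ or $|Z_w|\le\Delta$.
\end{definition}

To represent configurations by interpretations, we add a marker $*$. Let $R_i^*=R_i\uplus\{*\}$ for $i\le h$ and $R_i^*=R_i$ otherwise. We write $(*,w)$ for $(*,\dots,*,w)$.

\begin{definition}[Code]
A \emph{code} consists of disjoint sets of atoms $D_1,\dots,D_d$ and injective maps $c_i:R_i^*\to2^{D_i}$, such that all values of $c_i$ have the same size $\kappa_i\ge1$. We put $D=\bigcup_iD_i$ and $c(v)=\bigcup_ic_i(v_i)$. The \emph{weight} of the code is $\kappa=\sum_i\kappa_i$. The \emph{unary} code has one atom for each value of each register, and so has weight $d$.
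\end{definition}

\begin{prop}\label{prop:sim}
From a $\Delta$-robust register system with $\mu$ moves and a code of weight $\kappa$, one can construct a switch program $P$ with $n=|D|+|Z|+\mu+10$ atoms, in time polynomial in $n+\sum_i|R_i|$, such that for $1\le k\le n$:
\begin{enumerate}
\item if the target is linearly derivable, then $\F_k$ does not solve $P$;
\item if the target is derivable and $k<\kappa+|Z|$, then $\F_k$ does not solve $P$;
\item if the target is not derivable and $k\ge\kappa+\Delta$, then $\F_k$ solves $P$;
\item if the target is not linearly derivable and $k\ge\kappa+|Z|$, then $\F_k$ solves $P$.
\end{enumerate}
\end{prop}

The mechanism is that of Example~\ref{ex:round}. We use the challenges as atoms, and record a derived configuration $(z,w)$ by the interpretation $c(*,w)\cup(Z\setminus\{z\})$. Once this has happened for every $z$, a space of width below $\kappa+|Z|$ is forced to add $c(*,w)\cup Z$, which triggers the universal move. If instead at most $\Delta$ challenges succeed, a clause with at most $\kappa+\Delta$ literals rules out the trigger. Hence \emph{all} widths from $\kappa+\Delta$ to $\kappa+|Z|-1$ follow the system faithfully, whereas larger widths never perform the universal move.

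\begin{example}
Let the first register cycle through $Z$, and let the second be a flag that only the universal move can raise. Take as target $z^0$ with the flag raised. Under the unary code, $\F_k$ solves the resulting program iff $k\ge|Z|+2$. Together with Example~\ref{ex:program}, this shows that for every $k\ge2$ there is a program that $\F_k$ solves while $\F_{k-1}$ derives nothing.
\end{example}

\section{Complexity along the Hierarchy of Approximation Spaces}\label{sec:cost}

We start at the precise end of the chain.

\begin{theorem}\label{thm:pspace}
For every fixed $j\ge0$, it is PSPACE-complete to decide whether $\F_{n-j}$ solves a given program with $n>j$ atoms. Hardness holds for single-negation programs.
\end{theorem}

For the middle of the chain, we need register systems in which $\Delta$ is far smaller than $|Z|$. A direct simulation of an alternating machine does not provide these, since a false universal statement may fail for just one challenge. Polynomials do: two different univariate polynomials of degree at most $\Delta$ agree in at most $\Delta$ points. In the terminology of Canetti et al.\ (2019), robustness plays the role of round-by-round soundness. This leads to our main result.

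\begin{theorem}\label{thm:gap}
Let $0<\varepsilon<1$ and $L\in\mathrm{EXPTIME}$. From a word $\omega$, one can compute in polynomial time a single-negation program $P$ with $n\ge|\omega|$ atoms such that:
\begin{enumerate}
\item if $\omega\in L$, then $\WF_\B(P)=\{\{\ok\}\}$ for every flower space $\B$ that includes some $\F_k$ with $k\ge n^\varepsilon$;
\item if $\omega\notin L$, then $\WF_\B(P)=2^\Sigma$ for every flower space $\B$ included in some $\F_k$ with $k\le n-n^\varepsilon$;
\item in both cases, $\WF_n(P)=\{\{\ok\}\}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:mid}
Let $0<\varepsilon<1$. Assign to each program $P$ a flower space $\B_P$, in any way, such that $\F_{\lceil n^\varepsilon\rceil}\subseteq\B_P\subseteq\F_{\lfloor n-n^\varepsilon\rfloor}$ whenever the number $n$ of atoms is large enough. Then it is EXPTIME-hard to decide whether $\B_P$ solves $P$, even for single-negation programs that $\F_n$ solves. If $\B_P=\F_{k(n)}$ with $k(n)$ computable in time polynomial in $n$, the problem is EXPTIME-complete.
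\end{corollary}

This follows directly from Theorems~\ref{thm:gap} and~\ref{thm:upper}. Together with Theorem~\ref{thm:pspace}, it answers our question. For instance, the problem for $\F_{\lceil n/2\rceil}$ reduces to the problem for the more precise space $\F_n$ if and only if $\mathrm{PSPACE}=\mathrm{EXPTIME}$.

Theorem~\ref{thm:gap} also bears on iterative refinement. The procedure remains sound, but determining the outcome of a stage in the middle range is EXPTIME-hard, while going to $\F_n$ directly takes polynomial space. Nor can one efficiently estimate how much precision a program needs: it is EXPTIME-hard to distinguish a least sufficient width of at most $\lceil n^\varepsilon\rceil$ from one above $n-n^\varepsilon$.

Finally, we show how quickly the cost rises when we move inward from either end of the chain.

\begin{theorem}\label{thm:ends}
Consider the problem of deciding whether $\F_k$ solves a given single-negation program $P$ with $n$ atoms.
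\begin{enumerate}
\item For fixed $k\ge14$, no deterministic multi-tape Turing machine decides it in time $O(|P|^{(k-6)/4})$.
\item Let $k=k(n)$ be computable in time polynomial in $n$, with $\min(k,n-k)\to\infty$. Then the problem is not in PTIME. It is not in PSPACE either, unless $\mathrm{PTIME}\subseteq\mathrm{DSPACE}(N^b)$ for some fixed $b$.
\end{enumerate}
\end{theorem}

The first item needs no complexity assumption, and matches Theorem~\ref{thm:upper} up to a constant factor in the exponent. The second complements the space bound of that theorem, which is polynomial whenever $\min(k,n-k)$ is bounded.

\section*{Conclusion}

We asked whether spaces between intervals and flowers are cheaper than flowers. For propositional programs under ultimate approximators, the answer depends on how much precision is given up. Spaces of fixed width strictly extend the power of intervals, and remain polynomial on single-negation programs. The space of all flowers is PSPACE-complete. Every flower space between widths $n^\varepsilon$ and $n-n^\varepsilon$ is EXPTIME-hard, because rounding an upper bound combines facts that flowers keep apart. In terms of worst-case complexity, refinement should therefore either stop at a small width or move to flowers directly. We have not treated approximators other than the ultimate one, or the lattices of auto-epistemic logic and weighted argumentation. Whether the cost peaks in the middle there too remains open.

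\appendix
\section*{Supplementary Material}

\subsection*{Proof of Theorem~\ref{thm:chain}}

For a non-empty set $S$ of atoms, call $C_S=\{x\mid S\not\subseteq x\}$ a \emph{clause} of length $|S|$. Every flower $\X$ is the intersection of $[\X\lb,\Sigma]$ and the clauses $C_S$, where $S$ ranges over the minimal non-members of $\X\ub$. By~\eqref{eq:cone}, these sets $S$ are disjoint from $\X\lb$. Conversely, a non-empty intersection of $[l,\Sigma]$ and clauses $C_S$ is a flower, and by~\eqref{eq:cone} its AUB is the intersection of the clauses $C_{S\setminus l}$. Hence $\F_k$ consists of the non-empty intersections of an interval $[l,\Sigma]$ with clauses of length at most $k$.

It follows that $\F_k$ is a flower space closed under renaming. In the first description above, forgetting $a$ removes $a$ from $\X\lb$ if it occurs there, and otherwise removes the clauses that mention $a$. So $\F_k$ is closed under forgetting. A clause of length $k$ separates $\F_k$ from $\F_{k-1}$.

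Now let $\B$ satisfy both requirements, and let $k$ be least with $\B\subseteq\F_k$. If $k=1$, then $\B=\F_1$. Otherwise, for some $\X\in\B$, the down-set $\X\ub$ has a minimal non-member $S$ of size $k$. No member of $\X$ includes $S$. Each $S'\subsetneq S$ is the intersection of $S$ with the member $S'\cup\X\lb$ of $\X$. Forgetting all atoms outside $S$ therefore turns $\X$ into $C_S$. By renaming, $\B$ contains all clauses of length $k$. For $\emptyset\ne S'\subsetneq S$, intersecting $C_S$ with $[S\setminus S',\Sigma]$ and forgetting $S\setminus S'$ gives $C_{S'}$. So $\B$ contains all shorter clauses too, and closure under intersections gives $\B=\F_k$. \qed

\subsection*{Proof of Theorem~\ref{thm:upper}}

Let $l_i=\X_i\lb$ in Theorem~\ref{thm:vbd}. Then $\X_{i+1}=(l_{i+1},\up_k(l_i))$, and the $l_i$ increase. If $l_i=l_{i+1}=l_{i+2}$, then $\X_{i+1}=\X_{i+2}$. So the limit is reached within $2n+2$ revisions.

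We store $\X_{i+1}$ as the two interpretations $l_{i+1}$ and $l_i$. By~\eqref{eq:cone}, membership in $\X_{i+1}$ and in its AUB reduces to membership in $\up_k(l_i)$. A flower $\X$ is exact iff $\X\lb\cup\{a\}\notin\X$ for all $a\notin\X\lb$. Computing $\low(u)$ takes at most $n+1$ evaluations of $\bigcap O[(l,u)]$. It thus suffices to implement this evaluation and the membership test for $\up_k(l)$.

\emph{Bounds 1 and 2.} We evaluate $\bigcap O[(l,u)]$ by enumerating all interpretations. For membership in $\up_k(l)$, consider the graph on $2^\Sigma$ with an edge from $x$ to each subset of $x$, and an edge from $x$ to $O(x)$ if $l\subseteq x$. Let $K$ be a family of $k$-element sets. Its \emph{sources} are $l$ and every $x$ with $|x|\ge k$ all of whose $k$-element subsets are in $K$. Let $\mathit{Reach}(K)$ be the set of vertices reachable from a source. Starting from $K=\emptyset$, repeatedly replace $K$ by the family of $k$-element members of $\mathit{Reach}(K)$. This step is monotone, so $K$ grows until it is stable.

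By induction, $\mathit{Reach}(K)\subseteq\up_k(l)$ throughout. At the end, $u=\mathit{Reach}(K)$ is a down-set with $l\in u$ and $O[(l,u)]\subseteq u$. It has width at most $k$: an $x\notin u$ with $|x|>k$ is not a source, so it has a $k$-element subset outside $K$, and hence outside $u$. Thus $u=\up_k(l)$.

Explicit graph search gives bound 1. Alternatively, the algorithm of Savitch (1970) decides reachability in polynomial space on top of the space for $K$. Storing the old and the new $K$ gives bound 2.

\emph{Bound 3.} For a family $K$ of sets of size at most $k$, let $u_K$ consist of the interpretations all of whose subsets of size at most $k$ are in $K$. Initially, $K$ consists of the subsets of $l$ of size at most $k$. In each round, add every $S$ with $|S|\le k$ that is included in $O(x)$ for some $x\in(l,u_K)$. We always have $u_K\subseteq\up_k(l)$, and after $|P|^{O(k)}$ rounds $K$ is stable and equality holds.

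To test a set $S$, try all ways of choosing one rule for each atom of $S$. Let $x$ be the union of $l$ and the positive parts of the chosen bodies. Since $u_K$ is a down-set, it suffices to check that $x\in u_K$ and that $x$ satisfies the chosen bodies. This takes time $|P|^{O(k)}$.

Finally, $a\notin\bigcap O[(l,u)]$ iff some $x\in(l,u)$ falsifies the bodies of all rules for $a$. In a single-negation program, the negations of these bodies are Horn clauses. Since $u$ is a down-set, such an $x$ exists iff these clauses together with the atoms of $l$ are satisfiable and their least model is in $u$. This needs polynomial time and one membership test. \qed

\subsection*{Proof of Proposition~\ref{prop:switch}}

The rules give $O(\{\ok,\bad\})=\emptyset$, $O(\{\ok\})=\{\ok\}$ and $O(\tau)=\Sigma$. By the first equation, $\low(2^\Sigma)=\emptyset$. So $\X_1=u$, where $u=\up_\B(\emptyset)$. If $\tau\in u$, then $\Sigma\in u$, and $\WF_\B(P)=2^\Sigma$.

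Suppose $\tau\notin u$. Then no member of $O[u]$ contains $\bad$. So $u\cap[\emptyset,\Sigma\setminus\{\bad\}]$ is closed under $O$, and by minimality it equals $u$. Hence every member of $O[u]$ contains $\ok$, and $\{\ok\}\in u$. Since $O(\{\ok\})=\{\ok\}$, we get $\low(u)=\{\ok\}$ and $\X_2=(\{\ok\},u)$. We also get $\up_\B(\{\ok\})=[\emptyset,\{\ok\}]$, so $\X_3=\{\{\ok\}\}$.

This proves item 1, and shows that $\B$ solves $P$ iff $\tau\notin\up_\B(\emptyset)$. Item 2 follows, as $\up_\B(\emptyset)$ can only shrink when $\B$ grows.

For item 3, let $u=\up_k(\emptyset)$. Suppose $\tau\notin H_k$. The down-set $\{x\mid x\cap\Theta\in H_k\}$ has width at most $k$, and none of its members includes $\tau$. The guards $e_0,\dots,e_{i-1},\neg e_i$ are mutually exclusive. So for each member $x$, the set $O(x)\cap\Theta$ is empty or equals $g_i(x\cap\Theta)$ for some $i$. This down-set is therefore closed under $O$. It includes $u$, so $\tau\notin u$.

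Conversely, let $E=\{e_0,\dots,e_m\}$ and $u'=\{x\mid x\cup E\in u\}\subseteq u$. Since $E\subseteq O(\emptyset)$, the family $u'$ is non-empty, and it is a down-set of width at most $k$. For $x\in u'$ we have $O(x)\cup E=O(x\setminus\{\ok\})\in u$. So $u'$ is closed under $O$, and $u'=u$. If $y\in u$ and $y\subseteq\Theta$, it follows that $y\cup\{e_0,\dots,e_{i-1}\}\in u$. The image of this set under $O$ includes $g_i(y)$. Hence $u\cap2^\Theta$ is a down-set of width at most $k$ closed under every $g_i$, and $H_k\subseteq u$. \qed

\subsection*{Proof of Proposition~\ref{prop:sim}}

\emph{The program.} Let $\Theta=D\uplus Z\uplus\{\junk\}$, and let $\tau$ be the code of the target. Call $y\subseteq\Theta$ \emph{light} if $|y\cap D|<\kappa$. For a tuple $f$ of partial functions $f_i$ on $R_i^*$, put
\[
\hat f(y)=\bigcup\{c_i(f_i(a))\mid 1\le i\le d,\ a\in\dom(f_i),\ c_i(a)\subseteq y\}.
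\]
The values of $c_i$ are distinct and of equal size. So if $y\cap D=c(v)$ and $f(v)$ is defined, then $\hat f(y)=c(f(v))$.

We regard moves as undefined on $*$, and use two more coordinatewise maps. The map $\mathit{col}$ sends each configuration $(z,w)$ to $(*,w)$. The map $\mathit{rel}$ sends $(*,w)$ to $(z^0,\varphi(w))$ for $w\in\dom(\varphi)$. Both are undefined elsewhere. We take the following $\mu+6$ operators on $2^\Theta$.
\begin{itemize}
\item \emph{Start}: the constant map whose value is the code of the initial configuration.
\item \emph{Seed}: the constant map with value $S\cup Z\cup\{\junk\}$, for one $S\subseteq D$ of size $\kappa-1$.
\item \emph{Shuffle}, for each of two permutations $\pi$ that together generate the symmetric group on $D$: the map sending $y$ to $\pi(y\cap D)\cup Z\cup\{\junk\}$ if $\junk\in y$, and to $\emptyset$ otherwise.
\item \emph{Move}, for each move $f$: the map $\hat f$.
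\item \emph{Collect}: the map sending $y$ to
\[
\widehat{\mathit{col}}(y)\cup\{z\in Z\mid c_i(a)\subseteq y\text{ for some }i\le h\text{ and }a\in R_i\setminus\{z_i\}\}.
\]
\item \emph{Release}: the map sending $y$ to $\widehat{\mathit{rel}}(y)$ if $Z\subseteq y$, and to $\emptyset$ otherwise.
\end{itemize}
Each is the operator of a negation-free program that can be read off from its definition. For instance, $\hat f$ has the rules $b\leftarrow c_i(a)$ for $b\in c_i(f_i(a))$. Let $P$ be their switch program. It has the stated number of atoms and is built within the stated time. Note that if $y\cap D=c(z,w)$ for a configuration $(z,w)$, then Collect maps $y$ to
\begin{equation}\label{eq:collect}
c(*,w)\cup(Z\setminus\{z\}).
\end{equation}
By Proposition~\ref{prop:switch}, it remains to determine whether $\tau\in H_k$.

\emph{Items 1 and 2.} By Seed and Shuffle, $H_k$ contains all light sets. We show by induction on derivations that it contains the code of each derived configuration. Start and Move handle the first two clauses of the definition for every $k$, which proves item 1.

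For the third clause, let $k<\kappa+|Z|$ and $w\in\dom(\varphi)$, and suppose $c(z,w)\in H_k$ for all $z$. Let $y=c(*,w)\cup Z$. Every proper subset of $y$ is light or is included in one of the sets~\eqref{eq:collect}, and so is in $H_k$. Since $|y|>k$, the width condition gives $y\in H_k$. Release then yields $c(z^0,\varphi(w))\in H_k$.

\emph{Items 3 and 4.} Call a configuration \emph{good} if it is derivable (for item 3) or linearly derivable (for item 4). Let $I$ be the family of subsets of $\Theta$ that include none of the following sets:
\begin{enumerate}
\item[(F1)] $S\cup\{\junk\}$, where $S\subseteq D$ and $|S|=\kappa$;
\item[(F2)] $c(v)\cup\{a\}$, where $v\in\prod_iR_i^*$ and $a\in D\setminus c(v)$;
\item[(F3)] $c(v)$, where $v$ is a configuration that is not good;
\item[(F4)] for item 3, $c(*,w)\cup Z_w$, where $w\in\dom(\varphi)$ and $Z_w\ne Z$;\\
for item 4, $c(*,w)\cup Z$, where $w\in W$.
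\end{enumerate}
All these sets are non-empty and have at most $k$ atoms; for item 3 this uses robustness. So $I$ is a down-set of width at most $k$, and $\tau\notin I$ by (F3). It suffices to show that $I$ is closed under the operators.

The family $I$ contains all light sets and the codes of all good configurations. This handles Start and Seed. It also handles Shuffle, because a member of $I$ that contains $\junk$ is light by (F1).

Let $y'$ be the image of $y\in I$ under Move, Collect or Release, and let $f$ be the underlying coordinatewise map. Then $\junk\notin y'$. If $y'$ is disjoint from some $D_i$, then $y'\in I$, since each set in (F2)--(F4) meets every $D_i$. Otherwise, for each $i$ there is a $v_i\in\dom(f_i)$ with $c_i(v_i)\subseteq y$. Then $c(v)\subseteq y$, and (F2) forces $y\cap D=c(v)$. There are three cases.
\begin{itemize}
\item \emph{Move.} Here $v$ is a configuration, and it is good by (F3). So $f(v)$ is good, and $y'=c(f(v))\in I$.
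\item \emph{Collect.} Here $v=(z,w)$ is a good configuration, so $z\in Z_w$, and $y'$ is the set~\eqref{eq:collect}. The only listed set that $y'$ could include is the one in (F4) for this $w$. That set contains $z$, and $y'$ does not.
\item \emph{Release.} Here $v=(*,w)$ with $w\in\dom(\varphi)$, and $Z\subseteq y$. For item 4, this contradicts (F4). For item 3, (F4) forces $Z_w=Z$. So $(z^0,\varphi(w))$ is good, and $y'$ is its code. \qed
\end{itemize}

\subsection*{Proof of Theorem~\ref{thm:pspace}}

Membership follows from Theorem~\ref{thm:upper}, since $\binom n{n-j}\le n^j$.

For hardness, note that a Turing machine with bounded tapes gives a register system. There is one register for each cell, and one for the state and the head positions. A transition taken at given head positions is a coordinatewise partial map, and so is a move.

Take a polynomial-space machine with a unique accepting configuration, and make that configuration the target. Add a challenge register with a single value, and let $\varphi$ be nowhere defined. The system is $1$-robust, and its target is derivable iff it is linearly derivable iff the machine accepts. Use the unary code, and add unused atoms to $D_1$ until $n-j\ge\kappa+1$. By Proposition~\ref{prop:sim}, $\F_{n-j}$ solves the resulting program iff the machine does not accept. Since PSPACE is closed under complement, hardness follows. \qed

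\subsection*{Proof of Theorem~\ref{thm:gap}}

Decreasing $\varepsilon$ strengthens the statement, so we may assume it is rational. Let $N=|\omega|$.

\emph{The circuit.} The standard tableau construction (see Papadimitriou 1994) gives a Boolean circuit with the following properties. Its gates are the strings in $\{0,1\}^s$ in lexicographic order, where $s\ge1$ is polynomial in $N$. Each gate is the constant $0$ or the NAND of two earlier gates. The type and the inputs of a gate are computable in polynomial time from $\omega$ and the gate. The last gate $1^s$ has value $1$ iff $\omega\notin L$.

\emph{The polynomials.} Let $h\ge1$ be a parameter to be fixed below. Let $\mathbb F$ be the field with $2^h$ elements, written as strings of $h$ bits using the lexicographically first irreducible polynomial of degree $h$. Let $E(p,a,b)$ be the multilinear polynomial in $3s$ variables that, on Boolean arguments, is $1$ if $p$ is a NAND gate with first input $a$ and second input $b$, and is $0$ otherwise. By the interpolation formula, $E$ can be evaluated in space polynomial in $N+h$. Write $(a,b)=(\xi_1,\dots,\xi_{2s})$. Put $V_0=0$ and, for $0\le t<2^s$,
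\begin{align*}
F_{t,0}(p,a,b)&=E(p,a,b)\,\bigl(1-V_t(a)V_t(b)\bigr),\\
F_{t,j}&=F_{t,j-1}|_{\xi_j=0}+F_{t,j-1}|_{\xi_j=1}\qquad(1\le j\le2s),\\
V_{t+1}(p)&=F_{t,2s}(p,0,0).
\end{align*}
Then
\[
V_{t+1}(p)=\sum_{a,b\in\{0,1\}^s}E(p,a,b)\bigl(1-V_t(a)V_t(b)\bigr).
\]
So every $V_t$ is multilinear, and every $F_{t,j}$ has total degree at most $5s$. By induction on $t$, the polynomial $V_t$ takes the correct value at each of the first $t$ gates.

Let $Q_0=0$, and let $Q_1,\dots,Q_J$ list the $F_{t,j}$ in lexicographic order of $(t,j)$. We view all of them as polynomials on $\mathbb F^{3s}$. Then $Q_J(1^s,0,0)=1$ iff $\omega\notin L$. Moreover, for $i<J$ and $x\in\mathbb F^{3s}$,
\begin{equation}\label{eq:rec}
Q_{i+1}(x)=\psi_{i,x}\bigl(Q_i(x'),Q_i(x'')\bigr),
\end{equation}
where $x'$, $x''$ and $\psi_{i,x}$ are computable from $i$ and $x$ in space polynomial in $N+h$. Indeed, if $Q_{i+1}=F_{t,0}$ and $x=(p,a,b)$, take $x'=(a,0,0)$, $x''=(b,0,0)$ and $\psi_{i,x}(\alpha,\beta)=E(x)(1-\alpha\beta)$. If $Q_{i+1}=F_{t,j}$ with $j\ge1$, obtain $x'$ and $x''$ from $x$ by setting $\xi_j$ to $0$ and to $1$, and let $\psi_{i,x}$ be addition.

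\emph{The claims.} A \emph{point claim} is a triple $(i,x,\alpha)$ with $0\le i\le J$, $x\in\mathbb F^{3s}$ and $\alpha\in\mathbb F$. It is \emph{true} if $Q_i(x)=\alpha$. A \emph{line claim} is a triple $\Lambda=(i,x,g)$ with $0\le i<J$, $x\in\mathbb F^{3s}$, and $g$ a univariate polynomial of degree at most $5s$. Its \emph{instance} at $z\in\mathbb F$ and its \emph{conclusion} are, respectively, the point claims
\[
\bigl(i,\ (1-z)x'+zx'',\ g(z)\bigr)\qquad\text{and}\qquad\bigl(i+1,\ x,\ \psi_{i,x}(g(0),g(1))\bigr).
\]
The polynomial $Q_i((1-z)x'+zx'')$ has degree at most $5s$ in $z$. Together with~\eqref{eq:rec}, this gives three facts.
\begin{enumerate}
\item[(C1)] If the instance of $\Lambda$ is true at more than $5s$ values $z$, then it is true at all of them.
\item[(C2)] If all instances of $\Lambda$ are true, then so is its conclusion.
\item[(C3)] Every true point claim with index $i\ge1$ is the conclusion of a line claim whose instances are all true.
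\end{enumerate}

\emph{The register system.} We use a nondeterministic machine that depends only on $L$. It has a \emph{challenge tape} of $h$ binary cells, initially zero, and a work tape that initially holds $\omega$ and $h$ in unary. Three of its states, \textit{point}, \textit{one} and \textit{all}, are used only at the following \emph{checkpoints}:
\begin{itemize}
\item $\langle C\rangle$, in state \textit{point}, for a point claim $C$;
\item $\langle z,\Lambda\rangle$, in state \textit{one}, for $z\in\mathbb F$ and a line claim $\Lambda$;
\item $\langle\Lambda\rangle$, in state \textit{all}, for a line claim $\Lambda$.
\end{itemize}
At a checkpoint, both heads are on their first cell. The work tape holds just $\omega$, $h$ and the claim, in a fixed format. The challenge tape holds $z$ in $\langle z,\Lambda\rangle$, and zeros otherwise. The checkpoints that the machine can reach next are exactly these:
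\begin{itemize}
\item from the initial configuration, every $\langle(0,x,0)\rangle$;
\item from $\langle C\rangle$, every $\langle z,\Lambda\rangle$ such that $C$ is the instance of $\Lambda$ at $z$;
\item from $\langle\Lambda\rangle$, the checkpoint of the conclusion of $\Lambda$;
\item from $\langle z,\Lambda\rangle$, none.
\end{itemize}
The machine achieves this by guessing the next checkpoint, verifying the condition, and erasing its scratch work. It halts if the verification fails. Claims have length polynomial in $N+h$, so a work tape of polynomial length suffices.

Turn this machine into a register system as in the proof of Theorem~\ref{thm:pspace}. The first $h$ registers are the cells of the challenge tape, so $Z=\mathbb F$. Let $z^0=0$. The universal move is defined when the state is \textit{one}, and it changes just the state, to \textit{all}. Thus it derives $\langle\Lambda\rangle$ once every $\langle z,\Lambda\rangle$ has been derived. The target is $\langle(J,(1^s,0,0),1)\rangle$.

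By induction on derivations, using (C2), every derivable configuration in one of the three special states is a checkpoint, and:
\begin{itemize}
\item if $\langle C\rangle$ is derivable, then $C$ is true;
\item if $\langle z,\Lambda\rangle$ is derivable, then the instance of $\Lambda$ at $z$ is true;
\item if $\langle\Lambda\rangle$ is derivable, then all instances of $\Lambda$ are true.
\end{itemize}
Conversely, by (C3) and induction on the index $i$, the checkpoint of every true point claim is derivable. Hence $\langle z,\Lambda\rangle$ is derivable iff the instance of $\Lambda$ at $z$ is true. For $w\in\dom(\varphi)$, the set $Z_w$ is thus empty or is the set of values at which some line claim has a true instance. By (C1), the system is $5s$-robust.

The target is derivable iff $\omega\notin L$. It is never linearly derivable, because without the universal move only point claims with index $0$ are reached.

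\emph{The parameters.} Apply Proposition~\ref{prop:sim} with the unary code. The number of registers, their ranges and the number of moves are polynomial in $N+h$. So there is a polynomial $q$, depending only on $L$, such that
\[
n\le2^h+q(N+h)\qquad\text{and}\qquad\kappa+5s\le q(N+h).
\]
Choose the least $h\ge1$ with $2^{\varepsilon h}\ge q(N+h)$. Then $h=O(\log(N+2))$, so $P$ is computed in polynomial time. Also $n\ge N$, since the work tape holds $\omega$. As $n\ge2^h$, we have $n^\varepsilon\ge q(N+h)$, and therefore
\[
n^\varepsilon\ge\kappa+5s\qquad\text{and}\qquad n-n^\varepsilon\le2^h<\kappa+|Z|\le n.
\]
Items 3, 2 and 4 of Proposition~\ref{prop:sim} now give the three assertions, in that order, for the spaces $\F_k$. Proposition~\ref{prop:switch} identifies the fixpoints and extends the first two assertions to all the stated flower spaces. \qed

\subsection*{Proof of Theorem~\ref{thm:ends}}

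We first give a reduction that works at a prescribed width.

\begin{prop}\label{prop:tableau}
Let $r\ge2$ be an integer, and let $L$ be decided by a deterministic one-tape machine in time $O(N^r)$. There is an integer $c$ with the following property. Given a word $\omega$ of length $N\ge1$ and a number $k$ with $2r+4\le k\le cN-c$, one can construct a switch program $P$ with exactly $n=cN$ atoms such that $\F_k$ solves $P$ iff $\omega\notin L$. This takes time $O(N^e)$ for an exponent $e$ independent of $L$ and $r$. For fixed $k$, it takes time $O(N^2)$, and $|P|=O(N\log N)$.
\end{prop}

\begin{proof}
At the price of a constant factor in time, we may assume that the machine never moves left of cell $0$, and that it accepts by remaining forever on cell $0$ in a fixed state over a fixed symbol. Let $\Gamma$ be the set of cell contents, where the scanned cell also records the state. Let $\gamma_{\mathrm{acc}}$ be the accepting content, and let $\gamma(t,p)$ be the content of cell $p$ at time $t$.

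Suppose that $M\ge\max(N,2)$ and that $T=M^r$ exceeds the running time. For $0\le t<T-1$, and with positions taken modulo $T$, a fixed function $\delta$ satisfies
\[
\gamma(t+1,p)=\delta\bigl(\gamma(t,p-1),\gamma(t,p),\gamma(t,p+1)\bigr).
\]
Our register system has configurations $(z,q,t,p)$. The challenge $z$ ranges over $Z=\{-1,0,1\}$, and $z^0=0$. The register $q$ ranges over $\{\mathit{start}\}\uplus\Gamma\uplus\Gamma^3$. Each of $t,p<T$ is stored in $r$ registers, as digits in base $M$. The initial configuration is $(0,\mathit{start},0,0)$, and the target is $(0,\gamma_{\mathrm{acc}},T-1,0)$. The moves implement
\begin{align*}
(0,\mathit{start},0,p)&\mapsto(0,\mathit{start},0,p+1),\\
(0,\mathit{start},0,p)&\mapsto(0,\gamma(0,p),0,p),\\
(0,\gamma_z,t,p)&\mapsto(z,(\gamma_{-1},\gamma_0,\gamma_1),t+1,p-z),
\end{align*}
where the last line is for all $z\in Z$, all triples in $\Gamma^3$ and $t<T-1$. The universal move replaces a triple in the register $q$ by its image under $\delta$, and keeps $t$ and $p$.

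Adding or subtracting $1$ splits into at most $r+1$ coordinatewise maps, according to the length of the carry. The second line needs one move per element of $\Gamma$ for the cells $p<M$. The other cells are blank, and need one move for each higher digit that may be non-zero. So the number of moves is a constant that depends only on the machine and $r$. By induction on $t$, for $\gamma\in\Gamma$ the configuration $(0,\gamma,t,p)$ is derivable iff $\gamma=\gamma(t,p)$. Hence the target is derivable iff $\omega\in L$. The system is $2$-robust, since $|Z|=3$.

We now choose $M$ and a code of weight $\kappa=k-2$. Code $z$ and $q$ in unary. For $P$ to have exactly $n$ atoms, the $2r$ digit registers must share $n'=n-c_0$ atoms, where $c_0$ is a constant. Their total weight must be $k-4$. List these $n'$ atoms, mark the first $k-4$, and deal them cyclically to the $2r$ registers. If $c\ge c_0+2r$, there are at least $2r$ marked and at least $2r$ unmarked atoms. So each register receives a set $D_i$ of at least $M:=\lfloor n'/2r\rfloor$ atoms, of which $\kappa_i$ are marked, with $1\le\kappa_i<|D_i|$. Arrange $D_i$ in a cycle. Its $|D_i|$ arcs of length $\kappa_i$ are distinct, and we use $M$ of them to code the digits. For $c$ large enough, $M\ge\max(N,2)$ and $M^r$ exceeds the running time, as required.

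Since $\kappa+2=k<\kappa+|Z|$, Proposition~\ref{prop:sim} shows that $\F_k$ solves $P$ iff $\omega\notin L$. As $n+\sum_i|R_i|=O(N)$, it also gives the general time bound. For fixed $k$, there are constantly many operators, and $P$ has $O(N)$ rules of constant length. These can be written down in time $O(N^2)$.
\end{proof}

For item 1 of the theorem, let $r=\lfloor(k-4)/2\rfloor$, so that $2\le(k-6)/4\le r/2-1/4$. By the time hierarchy theorem (Hennie and Stearns 1966), some language $L$ is decidable on a multi-tape machine in time $O(N^{r/2})$, but not in time $O(N^{r/2-1/8})$. A one-tape machine decides $L$ in time $O(N^r)$. By Proposition~\ref{prop:tableau}, an algorithm as in item 1 would decide $L$ in time $O(N^2+(N\log N)^{(k-6)/4})$. This is $O(N^{r/2-1/8})$, a contradiction.

For item 2, let $L$ be any language in PTIME. It is decided by a one-tape machine in time $O(N^r)$ for some integer $r\ge2$. Since $\min(k(n),n-k(n))\to\infty$, Proposition~\ref{prop:tableau} applies with $k=k(cN)$ for all large $N$. So the complement of $L$ reduces to our problem in time $O(N^{e'})$, where $e'$ depends on the function $k$ but not on $L$. If the problem were decidable in time $O(|P|^a)$ with $a\ge1$, we would get $\mathrm{PTIME}\subseteq\mathrm{DTIME}(N^{ae'})$, contrary to the time hierarchy theorem. If it were decidable in space $O(|P|^a)$, we would get $\mathrm{PTIME}\subseteq\mathrm{DSPACE}(N^{ae'})$. \qed

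\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Berkholz, C. 2012. On the complexity of finding narrow proofs. In \emph{Proceedings of FOCS}. arXiv:1204.0775.

Berkholz, C. 2013. Lower bounds for existential pebble games and $k$-consistency tests. \emph{Logical Methods in Computer Science} 9(4).

B\"ohler, E.; Reith, S.; Schnoor, H.; and Vollmer, H. 2005. Bases for Boolean co-clones. \emph{Information Processing Letters} 96(2).

Bylander, T. 1994. The computational complexity of propositional STRIPS planning. \emph{Artificial Intelligence} 69.

Canetti, R.; Chen, Y.; Holmgren, J.; Lombardi, A.; Rothblum, G. N.; Rothblum, R. D.; and Wichs, D. 2019. Fiat--Shamir: From practice to theory. In \emph{Proceedings of STOC}.

Denecker, M.; Marek, V.; and Truszczy\'nski, M. 2000. Approximations, stable operators, well-founded fixpoints and applications in nonmonotonic reasoning. In \emph{Logic-Based Artificial Intelligence}. Kluwer.

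Denecker, M.; Marek, V.; and Truszczy\'nski, M. 2004. Ultimate approximation and its application in nonmonotonic knowledge representation systems. \emph{Information and Computation} 192(1).

Goldwasser, S.; Kalai, Y. T.; and Rothblum, G. N. 2015. Delegating computation: Interactive proofs for muggles. \emph{Journal of the ACM} 62(4).

Haslum, P., and Geffner, H. 2000. Admissible heuristics for optimal planning. In \emph{Proceedings of AIPS}.

Hennie, F. C., and Stearns, R. E. 1966. Two-tape simulation of multitape Turing machines. \emph{Journal of the ACM} 13(4).

Kolaitis, P. G., and Panttaja, J. 2003. On the complexity of existential pebble games. In \emph{Proceedings of CSL}.

Lund, C.; Fortnow, L.; Karloff, H.; and Nisan, N. 1992. Algebraic methods for interactive proof systems. \emph{Journal of the ACM} 39(4).

Papadimitriou, C. H. 1994. \emph{Computational Complexity}. Addison-Wesley.

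Rasheed, A. H., and Garg, V. K. 2026. Bounding fixed points of non-monotone processes: Theory to practice. arXiv:2605.06803.

Savitch, W. J. 1970. Relationships between nondeterministic and deterministic tape complexities. \emph{Journal of Computer and System Sciences} 4(2).

Van Horn, D., and Mairson, H. G. 2008. Deciding $k$CFA is complete for EXPTIME. In \emph{Proceedings of ICFP}.

Vanbesien, L.; Bogaerts, B.; and Denecker, M. 2025. Approximation fixpoint theory with refined approximation spaces. arXiv:2506.16294.

\endgroup
\end{document}
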